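# Contextual Recall Beyond the Finetuned Tasks: How a Sign Flip Unlocks Unseen Attribute Types in One-Layer Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual recall, a model infers an attribute type from a few subject–attribute pairs and retrieves the matching fact from pretraining. Vasudeva et al. (2026) showed that finetuning on some subjects induces this ability on the others, but their finetuning covers every type. We determine when it extends to types that finetuning never shows.

We analyze their one-layer attention-only model, with one-hot embeddings and unfactorized weights. It is pretrained on their documents by sign descent, from zero value weights and with a small-step warm-up. The facts form a random table with $M$ subjects, $L\to\infty$ types and $K=L^{\Theta(1)}$ attributes per type. Prompts have $N=L^{o(1)}$ demonstrations and a new delimiter, and answers are decoded over attribute tokens.

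We prove that pretraining learns the association needed for contextual recall *with the wrong sign*. As a result, ordinary finetuning needs $\Omega(LK/N^2)$ prompts. If $MN\ge(1+\delta)K^2\ln L$, gradient flow on a positive and a negative copy of one pretrained head instead reaches error $\varepsilon$ from $O(N\ln(LK)/\varepsilon)$ prompts. These prompts cover a vanishing fraction of the types. The threshold $K^2\ln L$ is sharp. For balanced tables and simplified documents, the same mechanism arises under gradient descent or AdamW, and finetuning on a single type suffices.

## 1 Introduction

Language models can use a few examples to decide which part of their knowledge to retrieve. Given `[Chopin → piano, Casals → cello, Heifetz →]`, a model should recognize that the examples list instruments and answer `violin`. Vasudeva et al. (2026) call this *contextual recall*. In their synthetic framework, pretraining on documents about single subjects does not produce it. Finetuning on half of the subjects produces it for all of them.

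Their finetuning data contain every attribute type, and their theorem requires every attribute token. The mechanism they identify is a table, written during finetuning, that links attributes of the same type. Such a table says nothing about a type it was not trained on. Finetuned language models, however, do improve on held-out tasks (Min et al., 2022). We therefore ask:

> *Can finetuning on a few attribute types produce contextual recall on the other types learned in pretraining? What must pretraining and finetuning each supply?*

The closest theories assume the structure that would make this possible. Bu et al. (2025) place task vectors in the embeddings. Huang et al. (2026) construct a memory that maps a subject and an answer to their relation, and they supervise that relation during finetuning. We train the memory by next-token prediction and finetune on answers alone. Appendix A discusses related work further.

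**Contributions.** Section 2 describes the data. Section 3 studies one-layer attention with one-hot embeddings and unfactorized weights, pretrained by sign descent on a large random table.

First, we show that pretraining learns *mutual exclusion* (Section 3.1). A document that gives one value of a type never gives another, so every head learns to suppress the rivals of each attribute it reads. Contextual recall needs these same tokens to be promoted.

In Section 3.2, we show that ordinary finetuning cannot reverse this sign on attributes it does not see. Two added heads with opposite signs can. For fixed $N$ and enough subjects, they reduce the number of finetuning prompts from $\Omega(LK)$ to $O(\log LK)$. The proof includes a global convergence result for gradient flow on a difference of two softmax heads with positional scores.

In Section 3.3, we show that this transfer has a sharp threshold at $MN=K^2\ln L$. We also show that documents need at least two facts. That last result holds for any architecture with untied, independently initialized input embeddings.

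Finally, Section 4 treats gradient descent and AdamW on balanced tables, with documents that do not repeat a type. There, finetuning on one type gives the same guarantee on every type.

## 2 Data Generation Process

Let $\mathcal S$ be a set of $M$ subjects. Let $\mathcal U$ be the disjoint union of $L$ attribute types $\mathcal U_1,\dots,\mathcal U_L$, each of size $K\ge2$. Subject $s$ *owns* one attribute $a_s^\ell\in\mathcal U_\ell$ of each type. In a *random table*, these attributes are independent and uniform. The vocabulary has size $V\ge M$. It also contains grammar tokens, a separator $[\mathrm{sep}]$ and a delimiter $\triangleright$.

**PT Sequences (Pretraining).** We use the documents of Vasudeva et al. (2026). Draw a uniform subject $s$ and independent uniform types $\ell_1,\dots,\ell_{N_{\rm tr}}$. Join the blocks $[s,g_{1:S},a_s^{\ell_i}]$ by separators. Each block is independently replaced by $S+2$ grammar tokens with probability $p_G<1$. The length is $T=(S+3)N_{\rm tr}-1$.

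The grammar strings $g_{1:S}$ may have any type-dependent law. This includes their Markov chains and their relation tokens.

**ICL Sequences (Finetuning and Evaluation).** Draw a uniform type $\ell$ and independent uniform subjects $\sigma=(s_1,\dots,s_{N+1})$, where $N\ge1$. Write $a_i^\ell=a_{s_i}^\ell$. The prompt and its answer are

$$X=[s_1,\triangleright,a_1^\ell,\ \dots,\ s_N,\triangleright,a_N^\ell,\ s_{N+1},\triangleright],\qquad y^\ell=a_{N+1}^\ell .$$

The prompt has length $d=3N+2$. A model is *correct* if $y^\ell$ has a strictly larger logit than every other attribute. We write $\mathrm{Acc}$ for the probability of this event over the prompt.

This is the format used in the theory of Vasudeva et al., with two changes. The delimiter does not occur in pretraining, and we decode over attribute tokens only.

## 3 Theoretical Results

**Model.** We write their $H$-head attention-only model in coordinates. The logit of token $u$ at position $t$ is

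$$z_t(u)=\sum_{h=1}^H\sum_{i\le t}\alpha^h_{t,i}\,W^h[u,x_i],\qquad \alpha^h_{t,i}\propto\exp\big(Q^h[x_i,x_t]+P^h[t-i,x_t]\big), \tag{1}$$

where $\sum_{i\le t}\alpha^h_{t,i}=1$. Here $W^h$ is the output–value matrix. The matrices $Q^h$ and $P^h$ are the token and relative-position blocks of the key–query matrix.

### 3.1 Pretraining on PT Sequences

**Setup.** Initialize $W^h=Q^h=0$, and let $P^h$ have arbitrary entries in $[-1,1]$. All weights are trained on the mean next-token cross-entropy, over all positions and the whole vocabulary. We use sign descent with momentum and weight decay (Bernstein et al., 2018), a common idealization of AdamW:

$$m_t=\beta m_{t-1}+(1-\beta)\nabla_t,\qquad \theta_t=(1-\eta_t\lambda)\theta_{t-1}-\eta_t\,\mathrm{sign}(m_t).$$

Here $\nabla_t$ is the minibatch gradient, $m_0=0$ and $\mathrm{sign}(0)=0$. We require $0\le\beta<1$, $\eta_t>0$ and $0\le\eta_t\lambda<1$.

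Training begins with a *warm-up*. Its batches have size at most $B$, its step sizes sum to at most $1/H$, and it uses at least $ML^2\ln^2(ML)$ fresh documents. Training may then continue for any number of steps, with any batch sizes and step sizes.

**Standing assumptions.** Proposition 1 and Theorems 1–3 use this pretraining and a random table. We let $L\to\infty$ with

$$L^{c}\le K\le L^{1/c},\qquad N=L^{o(1)},\qquad M\ge K\ln^2L .$$

The quantities $c>0$, $H$, $B$, $\beta$, $S$, $p_G$ and $N_{\rm tr}\ge2$ are fixed. "With high probability" means with probability tending to one.

For an attribute $u$, write $u\sim x$ if $x$ is a subject that owns $u$, or if $x$ is an attribute and some subject owns both.

**Proposition 1 (Pretraining learns exclusion).** *After pretraining, every head satisfies*

$$W^h[u,x]=\phi^h(x)+R^h[u,x]\qquad(u\in\mathcal U,\ x\in\mathcal S\cup\mathcal U),$$

*where $R^h\ge0$, and $R^h[u,x]=0$ whenever $u\not\sim x$. With high probability, $R^h[u,x]>0$ for all heads and all pairs $u\sim x$.*

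*Proof Sketch.* If $u$ never follows $x$, the gradient always pushes $W^h[u,x]$ down. Under sign descent, no entry of that column can fall faster. An entry that rises even once therefore stays above these entries forever. The warm-up makes every compatible entry rise once. Full proofs of all results are in Appendix B.

The column of a subject thus suppresses the attributes it does not own. Vasudeva et al. build this pattern into their construction and observe it in training. The column of an attribute suppresses all other attributes of its type.

> **Finding 1.** In this model, pretraining links attributes of the same type, with the sign opposite to the one contextual recall needs.

### 3.2 Finetuning

Call an attribute *seen* if it occurs as an input token during finetuning. Let $\gamma$ be the fraction of attributes that are seen. Finetuning on $n$ ICL sequences gives $\gamma\le nN/(LK)$.

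For an unseen attribute $a$, neither $W^h[\cdot,a]$ nor $Q^h[a,\triangleright]$ receives a finetuning gradient. The latter is still zero after pretraining. This motivates the following definition.

A model of the form (1), with any number of heads, is a *signed finetuning* if each head $j$ has a pretrained head $h(j)$ and a real number $c_j$ such that

$$W^j_{\rm ft}[\cdot,a]=c_j\,W^{h(j)}[\cdot,a],\qquad Q^j_{\rm ft}[a,\triangleright]=0\qquad\text{for all unseen }a .$$

All other weights are unrestricted. The finetuning is *ordinary* if every $c_j\ge0$. Ordinary finetuning includes training any or all weights of (1) by SGD, AdamW or sign descent, for any number of steps, with a fresh optimizer state and decoupled weight decay.

**Theorem 1 (Ordinary finetuning does not transfer).** *Under the standing assumptions, with high probability every ordinary finetuning satisfies*

$$\mathrm{Acc}\le\frac1L+\frac{2N}K+\min\Big\{2N\gamma,\ \frac{L_{\rm ft}}L\Big\},$$

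*where $L_{\rm ft}$ is the number of types containing a seen attribute. In particular, any fixed positive accuracy requires $\Omega(LK/N^2)$ ICL sequences.*

*Proof Sketch.* Attention weights are nonnegative. An unseen demonstration that differs from the answer can therefore only favor the query subject's attributes of *other* types. With the subjects fixed, at most one type can overcome this disadvantage.

Taking $\gamma=0$ shows that the pretrained model itself fails. For fixed $N$, the theorem also shows that ordinary finetuning must cover a constant fraction of all attributes.

**FT with a signed adapter.** We now freeze the pretrained model and add two heads with output–value matrices $+gW^1$ and $-gW^1$. Their only nonzero scores are positional scores $k^+,k^-\in\mathbb R^d$ for the query token $\triangleright$. This is a form of differential attention (Ye et al., 2024).

Let $\Phi(X)\in\mathbb R^{LK\times d}$ have the columns $W^1[\mathcal U,x_p]$. At the last position, the two heads add

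$$\Phi(X)\,w,\qquad w=g\big(\mathrm{softmax}(k^+)-\mathrm{softmax}(k^-)\big) \tag{2}$$

to the attribute logits.

We start from $g=1$ and $k^\pm=0$, so the adapter initially outputs zero. Its $6N+5$ parameters are trained jointly by gradient flow. The loss is the mean cross-entropy of the answers, with the softmax taken over $\mathcal U$. The result is again a model of the form (1). Its predictions on PT sequences are unchanged, because the two new heads cancel there.

**Theorem 2 (Signed finetuning transfers to unseen types).** *Fix $\delta,\varepsilon\in(0,1)$. Under the standing assumptions, suppose that*

$$MN\ge(1+\delta)K^2\ln L .$$

*Train the adapter on $n=\lceil50N\ln(LK)/\varepsilon\rceil$ independent ICL sequences. With high probability, the finetuning loss tends to zero, and $\mathrm{Acc}\ge1-\varepsilon$ whenever that loss is below $(\ln2)/n$.*

*Proof Sketch.* Give weight $+1$ to the query subject and a large negative weight to the demonstrated attributes. The first term selects the $L$ attributes of the query. The second penalizes every attribute that shares an owner with a demonstrated attribute. Above the threshold, this typically removes all $L-1$ wrong candidates and spares the answer. The finetuning sample is therefore separable. We show that gradient flow on the nonconvex parameterization (2) always reaches the infimum of the loss. Generalization follows because $w$ has only $d$ coordinates.

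Since $n=L^{o(1)}$, a $1-o(1)$ fraction of test prompts share no type, subject or attribute with the finetuning data. Accuracy on these prompts is at least $1-\varepsilon-o(1)$. By Theorem 1, ordinary finetuning of the same model on the same data has accuracy $o(1)$.

> **Finding 2.** With enough pretraining subjects, a negatively weighted copy of a pretrained head lets finetuning on a vanishing fraction of the types generalize to the rest.

### 3.3 Effect of the Pretraining Data

The condition on $MN$ cannot be improved by adding heads or by training more weights.

**Theorem 3 (The threshold is sharp).** *Fix $\delta\in(0,1)$. Under the standing assumptions, suppose that $MN\le(1-\delta)K^2\ln L$. With high probability, every signed finetuning satisfies $\mathrm{Acc}\le2N\gamma+o(1)$.*

*Proof Sketch.* Below the threshold, many wrong candidates share no owner with any demonstrated attribute. The demonstrations affect these candidates exactly as they affect the answer. The model must then rely on a preference order that depends only on the subjects. A random graph argument shows that no order serves more than $o(L)$ types.

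Exclusion is learned from documents that contain two facts. Without such documents, depth does not help either.

**Proposition 2 (One fact per document is not enough).** *Let $N_{\rm tr}=1$, and fix a table in which each attribute has at most $2M/K$ owners. Consider any network and training procedure with the following properties.*

- *Tokens enter only through input embeddings that are not tied to other weights.*
- *Attribute embeddings are initialized i.i.d., independently of everything else.*
- *Embeddings that are never read do not influence training and are only rescaled by a common factor.*

*After pretraining, followed by finetuning on any fixed data, $\mathbb E\,\mathrm{Acc}\le1/L+2N\gamma+N^2/K$.*

> **Finding 3.** In model (1), transfer from few prompts needs two facts per document, about $K^2\ln L/N$ subjects, and a negative sign. Under the standing assumptions, these three ingredients also suffice.

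## 4 Gradient Descent and AdamW in a Simpler Setting

We next show that the mechanism is not specific to sign descent. We assume more symmetry in the data, and we no longer need a warm-up or an asymptotic regime.

**Data Setting.** Call a table *balanced* if it has two properties.

1. For a uniform subject $s$ and any $\ell\ne\ell'$, the pair $(a_s^\ell,a_s^{\ell'})$ is uniform on $\mathcal U_\ell\times\mathcal U_{\ell'}$.
2. For any $\ell,\ell'$, some permutation of subjects and attributes preserves ownership, permutes the types, and sends $\mathcal U_\ell$ to $\mathcal U_{\ell'}$.

The table of all $K^L$ profiles is balanced. For a prime power $K=L$, so is the table with subjects $(b,c)\in\mathbb F_K^2$ and attributes $a_{(b,c)}^\ell=(\ell,b+c\ell)$.

Documents now use relation tokens $r_\ell$. They have the form

$$[s,r_{\ell_1},[\mathrm{sep}],a_s^{\ell_1},\ \dots,\ s,r_{\ell_{N_{\rm tr}}},[\mathrm{sep}]],$$

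with a uniform subject, uniformly random *distinct* types, and $2\le N_{\rm tr}<L$. The pretraining loss is the population cross-entropy of the next attribute, with the softmax over $\mathcal U$. The initialization is that of Section 3.1.

**Theorem 4 (One type suffices).** *In this setting, with a balanced table, train all weights of (1) by gradient flow, gradient descent or AdamW, for any positive duration. Step sizes may be arbitrary, subject to $\eta_t>0$ and $0\le\eta_t\lambda<1$.*

1. *For gradient flow started at $P^h=0$, the pretrained model predicts the final attribute of every document correctly.*
2. *Every ordinary finetuning whose seen attributes lie in $L_{\rm ft}<L$ types has average accuracy at most $1/(L-L_{\rm ft})$ on the other types.*
3. *Train the adapter on $n$ independent ICL sequences of a single type, and let $\rho\in(0,1)$. The loss tends to zero. With probability at least $1-\rho$, whenever the loss is below $(\ln2)/n$, the error on each of the $L$ types is at most*

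$$\varepsilon(n,\rho)=\frac2n\Big(d\log_2(2nLK+1)+\log_2\frac2\rho\Big). \tag{3}$$

*Proof Sketch.* Balance keeps the weights symmetric throughout pretraining. In each attribute column, same-type entries always have positive gradient and all other entries have negative gradient. This gives exclusion again. Symmetry also makes the adapter's error the same on every type.

## 5 Discussion and Conclusion

Vasudeva et al. explain contextual recall by associations between attributes that finetuning writes. In the settings above, pretraining has already written these associations for every type, as exclusions. Ordinary finetuning must overwrite them one attribute at a time. A signed head reverses all of them at once. The threshold in $MN$ shows that pretraining subjects and demonstrations can substitute for each other. This agrees qualitatively with their observation that both help.

The results have several limits. Apart from Proposition 2, they concern one layer with one-hot embeddings and unfactorized value weights initialized at zero. Factorized, tied or deep models may transfer by other routes. The types are disjoint throughout. Section 3 describes what pretraining stores but does not bound its loss, and we give no rate for finetuning. We ran no experiments. A natural test is to hold out whole types in a trained model and compare ordinary finetuning with a signed adapter.

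## A Related Work

**Factual Recall.** Bietti et al. (2023) and Nichani et al. (2024) treat weight matrices as associative memories formed by gradients. We use that viewpoint throughout. Xu and Chen (2025) analyze both pretraining and finetuning for question answering, with one relation expressed by several phrases. Their task does not require inferring a relation from examples.

**In-Context Recall.** Our data, our architecture and the idea of intersecting subject information with type information come from Vasudeva et al. (2026). Their theorem starts from constructed weights and assumes that all attributes are seen.

Huang et al. (2026) finetune only positional attention, as we do, and obtain polylogarithmic sample complexity. They use a constructed memory and relation labels. They also allow relations to share answers, which we do not. Bu et al. (2025) analyze retrieval of task vectors from embeddings with a prescribed geometry.

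To our knowledge, earlier work does not derive contextual recall on held-out types from next-token pretraining with unstructured embeddings, or locate a threshold for it.

**Unseen Tokens and Negative Attention.** Zhu et al. (2024) explain the reversal curse through weights that receive no useful gradient. Our lower bounds start from the same observation and must also control what pretraining has put in those weights. Boix-Adserà et al. (2024) show that a trainable multiple of the identity lets a head copy unseen tokens. We similarly use a few shared parameters, but they multiply a matrix that pretraining must learn.

Differences of softmax heads appear in Ye et al. (2024), and Kong et al. (2025) adapt the idea to pretrained models. McDougall et al. (2023) study a head that suppresses the tokens it attends to. Our mechanism concerns the rivals of those tokens.

**Optimization.** Lemma 1 uses the uniqueness argument for log-linear models associated with Birch (1963). Its change of variables is related to the time-warped mirror flows of Azulay et al. (2021). Ruling out nonoptimal limits by an escape argument follows the strategy of Chizat and Bach (2018). Here we also prove that the predictions converge.

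## B Analysis for the Attention-Only Model

### B.1 Pretraining: Proof of Proposition 1

Fix a head and a column $x\in\mathcal S\cup\mathcal U$. The gradient of entry $[u,x]$ is the average, over the predictions in the batch, of

$$\bar\alpha(x)\big(\pi(u)-\mathbf 1[\text{the next token is }u]\big). \tag{4}$$

Here $\bar\alpha(x)$ is the total attention on occurrences of $x$, and $\pi(u)>0$ is the predicted probability of $u$.

Suppose $u\not\sim x$. Each document concerns one subject, so $u$ never comes after $x$. If $x$ is an input in the batch, the gradient of $[u,x]$ is therefore positive. Otherwise the gradient of the whole column is zero. It follows that

$$\mathrm{sign}(m_t[u,x])=\chi_t:=\mathbf 1\big[m_t[\cdot,x]\ne0\big].$$

Define $\phi_0=0$ and $\phi_t=(1-\eta_t\lambda)\phi_{t-1}-\eta_t\chi_t$. For every $u$, the difference $R_t[u,x]=W_t[u,x]-\phi_t$ obeys

$$R_t[u,x]=(1-\eta_t\lambda)R_{t-1}[u,x]+\eta_t\big(\chi_t-\mathrm{sign}(m_t[u,x])\big).$$

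The last term is nonnegative, and it vanishes when $u\not\sim x$. This proves the first claim. It also shows that $R[u,x]$ stays positive once $m_t[u,x]<0$ at some step.

During the warm-up, entries of $W^h$, $Q^h$ and $P^h$ are bounded in absolute value by $1/H$, $1$ and $2$ respectively. Thus $\pi(u)\le e^2/V$, and every attention weight is at least $e^{-6}/T$. By (4), each gradient entry of $W^h$ is at most $e^2/V$.

A warm-up batch has at most $BT$ predictions. If $u$ comes after $x$ in one of its documents, then for large $L$

$$m_t[u,x]\le\frac{e^2}V-\frac{(1-\beta)e^{-6}}{BT^2}<0 .$$

For each triple $(s,\ell,\ell')$, a document begins with the blocks for $a_s^\ell$ and $a_s^{\ell'}$ with probability $(1-p_G)^2/(ML^2)$. The probability that the warm-up misses some triple is at most

$$ML^2\exp\big(-(1-p_G)^2\ln^2(ML)\big)=o(1).$$

If it misses none, then $u$ comes after $x$ in some warm-up document for every pair $u\sim x$. ∎

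Since $\triangleright$ is never a pretraining input, we also have $W^h[\cdot,\triangleright]=0$ and $Q^h[\cdot,\triangleright]=0$.

### B.2 Ordinary Finetuning: Proof of Theorem 1

By a Chernoff bound, every attribute has at most $2M/K$ owners, except with probability $LKe^{-M/(3K)}=o(1)$. Assume this event.

Call a prompt a *copy prompt* if $y^\ell\in\{a_1^\ell,\dots,a_N^\ell\}$. Call it *fresh* if all of its demonstrated attributes are unseen. Union bounds give

$$\Pr(\text{copy})\le\frac{2N}K,\qquad\Pr(\text{not fresh})\le\min\Big\{2N\gamma,\frac{L_{\rm ft}}L\Big\}. \tag{5}$$

Fix a signed finetuning and the subjects $\sigma$. Unseen attributes have zero token score, so all fresh prompts with these subjects have the same attention weights. Let $\alpha_i^j$ be the weight of head $j$ on the $i$th demonstrated attribute. Up to a term independent of $u$, the logits for a fresh type $\ell$ are

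$$z^\ell(u)=b(u)+\sum_{j}\sum_{i\le N}c_j\alpha_i^jR^{h(j)}[u,a_i^\ell].$$

The vector $b$ collects the subject and delimiter terms and does not depend on $\ell$.

For a non-copy prompt, $y^\ell\not\sim a_i^\ell$ for all $i\le N$, so $z^\ell(y^\ell)=b(y^\ell)$. Correctness on a fresh non-copy prompt therefore implies

$$b(y^\ell)>b(y^{\ell'})+\sum_{j}\sum_{i\le N}c_j\alpha_i^jR^{h(j)}[y^{\ell'},a_i^\ell]\qquad\text{for all }\ell'\ne\ell. \tag{6}$$

For an ordinary finetuning the sum is nonnegative. Then $\ell$ is the unique maximizer of $b(y^\ell)$. Each $\sigma$ thus has at most one type that is fresh, non-copy and answered correctly. Averaging over $\sigma$ and using (5) proves the bound. ∎

### B.3 Signed Finetuning: Proof of Theorem 2

Call a prompt *good* if it is not a copy prompt and, for every $\ell'\ne\ell$, some $i\le N$ has $y^{\ell'}\sim a_i^\ell$.

**The finetuning prompts are good.** Consider a random table together with one random prompt. Except with probability $2(N+1)^2/K$, the $N+1$ subjects are distinct and so are their type-$\ell$ attributes. Condition on this event and on all attributes of these subjects.

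Fix $\ell'\ne\ell$. Each remaining subject independently owns both $y^{\ell'}$ and a demonstrated attribute with probability $N/K^2$. A union bound over $\ell'$ gives, for large $L$,

$$\Pr(\text{not good})\le\frac{2(N+1)^2}K+L\Big(1-\frac N{K^2}\Big)^{M-N-1}\le\frac{2(N+1)^2}K+2L^{-\delta}.$$

Since $n=L^{o(1)}$, all $n$ finetuning prompts are good with high probability.

**Good prompts are separable.** Assume the positivity conclusion of Proposition 1. Let $w^*$ put weight $1$ on the query subject, $-\xi$ on each demonstrated attribute, and $N\xi-1$ on the last delimiter. Its other coordinates are zero, so its coordinates sum to zero.

The delimiter's column is zero. Up to a constant, therefore,

$$(\Phi(X)w^*)(u)=R^1[u,s_{N+1}]-\xi\sum_{i\le N}R^1[u,a_i^\ell].$$

Take $\xi$ to be the ratio of the largest entry of $R^1$ to its smallest positive entry. On a good prompt there are three cases.

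- At $u=y^\ell$, the first term is positive and the sum is zero.
- If the query does not own $u$, the first term is zero, so the value is at most zero.
- At $u=y^{\ell'}$ with $\ell'\ne\ell$, the sum has a positive term, so the value is at most zero by the choice of $\xi$.

The answer is thus the strict maximizer on every finetuning prompt.

**Conclusion.** Apply Lemma 2 below with $\rho=1/L$, conditionally on the table and the pretrained weights. For large $L$ we have $2nLK+1\le(LK)^3$. Using also $d\le5N$ and $2L\le LK$,

$$\varepsilon(n,1/L)\le\frac{32N\log_2(LK)}n\le\varepsilon .\qquad∎$$

### B.4 Sharpness: Proof of Theorem 3

**Reduction to a graph.** Fix $\sigma$, and let $\Lambda$ be its set of non-copy types. For distinct $\ell,\ell'\in\Lambda$, draw an edge $\ell\to\ell'$ if $y^{\ell'}\not\sim a_i^\ell$ for all $i\le N$.

Let $\kappa(\sigma)$ be the largest $k$ for which there are disjoint sets $I,J\subseteq\Lambda$ of size $k$ with no edge from $I$ to $J$. This number depends only on $\sigma$ and the table.

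Suppose a signed finetuning is correct on $r$ fresh types in $\Lambda$. If $\ell$ is one of them and $\ell\to\ell'$, the sum in (6) vanishes. Hence $b(y^\ell)>b(y^{\ell'})$.

Sort these $r$ types by $b(y^\ell)$. No edge leads from the lowest $\lfloor r/2\rfloor$ to the highest $\lfloor r/2\rfloor$, so $r\le2\kappa(\sigma)+1$. On the event where (5) holds, every signed finetuning therefore satisfies

$$\mathrm{Acc}\le2N\gamma+\frac{2N}K+\frac{2\,\mathbb E_\sigma\kappa(\sigma)+1}L. \tag{7}$$

Fix $\epsilon>0$ and let $k=\lceil\epsilon L\rceil$. We show that $\Pr_{\rm table}(\kappa(\sigma)\ge k)\to0$, uniformly in $\sigma$. Since $\epsilon$ is arbitrary, this gives $\mathbb E_{\rm table}\mathbb E_\sigma\kappa(\sigma)=o(L)$. Markov's inequality and (7) then finish the proof.

**Describing the edges.** Condition on all attributes of the subjects in $\sigma$, which fixes $\Lambda$. Among the other subjects, let $A_\ell$ be the set owning one of $a_1^\ell,\dots,a_N^\ell$. Let $Y_\ell$ be the set owning $y^\ell$. The pairs $(A_\ell,Y_\ell)$ are independent across types.

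For distinct $\ell,\ell'\in\Lambda$, no subject in $\sigma$ owns both $y^{\ell'}$ and a demonstrated attribute of type $\ell$. A demonstration subject cannot own $y^{\ell'}$, because $\ell'$ is non-copy. The query cannot own any $a_i^\ell$ with $i\le N$, because $\ell$ is non-copy. Hence

$$\ell\to\ell'\iff A_\ell\cap Y_{\ell'}=\emptyset .$$

For $\ell\ne\ell''$, the sizes $|A_\ell|$ and $|A_\ell\cap A_{\ell''}|$ are binomial. Their means are at most $(1-\delta)K\ln L$ and $N\ln L$ respectively. By Chernoff bounds, the inequalities

$$|A_\ell|\le(1-\delta/2)K\ln L,\qquad|A_\ell\cap A_{\ell''}|\le6N\ln L \tag{8}$$

fail with probabilities at most $e^{-\Omega(K\ln L)}$ and $2^{-6N\ln L}\le L^{-4}$. So (8) holds for all types and pairs with high probability.

**One pair of sets.** Fix disjoint $I,J\subseteq\Lambda$ of size $k$. Condition on $(A_\ell)_{\ell\in I}$, and suppose that (8) holds within $I$. The sets $Y_{\ell'}$ with $\ell'\in J$ remain independent. Each contains every subject outside $\sigma$ independently with probability $1/K$.

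Fix $\ell'\in J$, and let $Z$ count the edges from $I$ to $\ell'$. For large $L$, the edge from $\ell$ has probability

$$p_\ell=(1-1/K)^{|A_\ell|}\ge e^{-|A_\ell|/(K-1)}\ge L^{-1+\delta/4}.$$

Thus $\mathbb EZ\ge\epsilon L^{\delta/4}$. Two such edges are both present with probability

$$p_\ell\,p_{\ell''}(1-1/K)^{-|A_\ell\cap A_{\ell''}|}=(1+o(1))\,p_\ell\,p_{\ell''},$$

uniformly, because $N\ln L=o(K)$. Chebyshev's inequality gives

$$\Pr(Z=0)\le\frac1{\mathbb EZ}+o(1)\le q$$

for a deterministic $q=o(1)$. By independence over $J$, there is no edge from $I$ to $J$ with probability at most $q^k$.

There are at most $3^L$ pairs $(I,J)$, and $3^Lq^{\epsilon L}\to0$. Adding the probability that (8) fails proves the claim. ∎

### B.5 Single-Fact Documents: Proof of Proposition 2

When $N_{\rm tr}=1$, an attribute can occur only as the last token of a document. Its input embedding is never read during pretraining.

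Condition on all randomness except the initial embeddings of unseen attributes. All other trained weights are then fixed, and the final embeddings of unseen attributes are i.i.d.

Fix $\sigma$. For every type whose $N$ demonstrated attributes are unseen and distinct, the embedded prompt has the same law. The prediction therefore has the same law too. These types have distinct answers, so their success probabilities sum to at most one.

The remaining prompts have probability at most $2N\gamma+\binom N2\cdot2/K$. Averaging over $\sigma$ gives the bound. ∎

### B.6 The Balanced Setting: Proof of Theorem 4

**Symmetry is preserved.** Consider weights for which each head has the following form on attribute rows.

- $W[u,s]$ depends only on whether $s$ owns $u$.
- $W[u,r_\ell]$ depends only on whether $u\in\mathcal U_\ell$.
- $W[u,a]$ depends only on whether $u$ equals $a$, is another attribute of the same type, or has a different type.
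- $W[u,[\mathrm{sep}]]=0$.
- $Q[\cdot,[\mathrm{sep}]]$ is constant on subjects, on relation tokens, and on attributes.

For such weights, the attention on each position is the same in every document. The prediction $\pi(u)$ depends only on whether the subject owns $u$ and on which block, if any, has the type of $u$.

Now average (4) over documents. The types are exchangeable, and the ownership events involve at most two attributes. By the first balance property, the gradient of $W$ has the form listed above.

The derivative of the loss in the score of a given position is also the same in every document. The token at that position is uniform in its class. Hence the gradient of $Q$ has the required form too.

All three optimizers treat equal entries with equal gradient histories equally. The form therefore persists from initialization.

**Signs.** The answer never has the type of an earlier attribute $a$. By (4), the same-type entries of column $a$ always have positive gradient. The other entries have equal gradients, and the gradient of the column sums to zero. Their gradients are therefore negative.

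In the same way, a subject column has positive gradient on attributes the subject does not own and negative gradient on those it owns.

Under each optimizer, an entry that starts at zero and has a gradient of fixed strict sign takes the opposite sign. Up to column constants, every head thus satisfies

$$W[u,s]=A\,\mathbf 1[s\text{ owns }u],\qquad W[u,a]=-D[u,a]. \tag{9}$$

Here $A>0$. The entry $D[u,a]$ is positive if $u$ and $a$ have the same type, and zero otherwise.

**Part 1.** With $P^h=0$, all heads remain identical. Write $W[u,r_\ell]=C\,\mathbf 1[u\in\mathcal U_\ell]$ up to a constant. Let $\alpha_i$ be the attention on the $i$th relation token, and let $\pi_i=\pi(\mathcal U_{\ell_i})$. Use the index $*$ for the last block.

By (4), $\dot C$ is a positive multiple of

$$\alpha_*(1-\pi_*)-\sum_{i\ne*}\alpha_i\pi_i .$$

Since $N_{\rm tr}<L$, this is positive whenever $\alpha_*\ge\alpha_i$ for all $i$. In particular, it is positive at time zero.

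The positional score at position $p$ has derivative $\alpha_p(v_p-\bar v)$. Here $v_p=\langle e_y-\pi,W[\cdot,x_p]\rangle$, and $\bar v$ is its attention-weighted mean. For $i\ne*$, the quantity $\Delta_i=\ln(\alpha_*/\alpha_i)$ therefore satisfies

$$\dot\Delta_i=\alpha_iC(1-\pi_*+\pi_i)+(\alpha_*-\alpha_i)(v_*-\bar v).$$

The second term is $\Delta_i$ times a continuous function of time. By variation of constants, $\Delta_i>0$ at positive times for as long as $C$ has stayed positive. This in turn keeps $\dot C>0$. Hence $C>0$ and $\alpha_*>\alpha_i$ at all positive times.

By (9), the answer receives the subject bonus, the largest relation bonus, and no penalty. No other attribute receives both bonuses, so the answer is the strict maximizer.

**Part 2.** Fix $\sigma$ and define $b$ as in Appendix B.2. By (9), unseen demonstrations cannot raise the logit of $y^\ell$ under ordinary finetuning. They leave the logit of each $y^{\ell'}$ with $\ell'\ne\ell$ unchanged, up to a common constant. A held-out type can thus be correct only if it uniquely maximizes $b(y^\ell)$. At most one of the $L-L_{\rm ft}$ held-out types does.

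**Part 3.** Put weight $1$ on the query, $-\xi$ on the first demonstrated attribute, and $\xi-1$ on the last delimiter. Up to a constant, the adapter then outputs

$$A\,\mathbf 1[s_{N+1}\text{ owns }u]+\xi D[u,a_1^\ell].$$

For $0<\xi<A/\max D$, this exceeds $A$ at the answer and is at most $A$ elsewhere. Every sample is therefore separable, and Lemma 2 gives the bound on the finetuned type.

The permutations in the second balance property leave unchanged all weights used on ICL sequences, including the adapter. They carry the prompt distribution of one type to that of any other. The error is thus the same on all types. ∎

### B.7 Helper Lemmas

**Lemma 1 (Global convergence of the adapter).** *Fix finitely many vectors $z_j^0$, matrices $\Phi_j$ and labels $y_j$. Let*

$$\pi_j(w)=\mathrm{softmax}(z_j^0+\Phi_jw),\qquad F(w)=-\frac1n\sum_{j=1}^n\ln\pi_j(w)_{y_j}.$$

*Parameterize $w$ as in (2), and run gradient flow on $\theta=(g,k^+,k^-)$ from $(1,0,0)$. Then $F(w(t))$ converges to the infimum of $F$ over $E=\{w:\sum_pw_p=0\}$.*

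*Proof.* Write $\pi=(\pi_j)_j$ and

$$G=-\nabla F=\frac1n\sum_j\Phi_j^\top(e_{y_j}-\pi_j).$$

This is a bounded affine function of $\pi$. Let $\alpha^\pm=\mathrm{softmax}(k^\pm)$, $u^\pm=g\alpha^\pm$ and $\mu^\pm=\langle\alpha^\pm,G\rangle$. The flow is

$$\dot g=\mu^+-\mu^-,\qquad\dot k_p^\pm=\pm u_p^\pm(G_p-\mu^\pm). \tag{10}$$

Since $\int\|\dot\theta\|^2dt\le F(0)$, the flow exists for all time. The loss $F(w(t))$ decreases to a limit. Also $\sum_pk_p^\pm=0$ throughout.

If $\dot\theta(0)=0$, then the initial $G$ is a constant vector. In that case $w=0$ already minimizes the convex function $F$ on $E$.

Otherwise $F(w(t))<F(0)$ for all $t>0$, so $g$ never vanishes. For $t\ge1$ the loss stays a fixed amount below $F(0)$. Since $F$ is Lipschitz and $\|w\|_1\le2g$, there is $g_0>0$ with $g(t)\ge g_0$ for all $t$.

*Step 1: predictions change little on unit intervals.* Let $\epsilon_i^2=\int_i^{i+1}\|\dot\theta\|^2dt$, so that $\epsilon_i\to0$. Choose $t_i\in[i,i+1]$ with $\|\dot\theta(t_i)\|\le\epsilon_i$.

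For $t\in[i,i+1]$, let $\Delta$ denote the change from $t_i$ to $t$. We have $\|\Delta\theta\|\le\epsilon_i$. Since $g\ge g_0$, this gives $|\Delta u_p^\pm|=O(\epsilon_i)\,u_p^\pm(t_i)$.

Evaluate $G$ and $\mu^\pm$ at $t_i$. By (10),

$$\langle G,\Delta w\rangle=\sum_p(G_p-\mu^+)\Delta u_p^+-\sum_p(G_p-\mu^-)\Delta u_p^-+(\mu^+-\mu^-)\Delta g=O(\epsilon_i^2).$$

The Bregman identity for log-sum-exp now gives

$$\frac1n\sum_j\mathrm{KL}\big(\pi_j(t_i)\,\|\,\pi_j(t)\big)=\Delta F+\langle G,\Delta w\rangle\to0 .$$

By Pinsker's inequality, $\pi(t)-\pi(t_i)\to0$ uniformly on these intervals.

*Step 2: predictions converge.* Let $\pi^*$ be a limit point of $\pi(t_i)$, and let $G^*$ be the corresponding value of $G$. Pass to a subsequence along which $\pi(t_i)\to\pi^*$ and $\mu^+(t_i)$ converges to some $\mu$. Then $\mu^-(t_i)\to\mu$ too, since $\dot g(t_i)\to0$.

Let $J=\{p:G_p^*=\mu\}$. By (10), $u_p^\pm(t_i)\to0$ for $p\notin J$. Since $\sum_pu_p^\pm\ge g_0$, the set $J$ is nonempty.

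Let $E_J$ consist of the vectors in $E$ supported on $J$. Then $G^*\perp E_J$, and the distance from $w(t_i)$ to $E_J$ tends to zero.

For every $w$, direct expansion gives

$$\frac1n\sum_j\mathrm{KL}\big(\pi_j^*\,\|\,\pi_j(w)\big)=F(w)+\langle G^*,w\rangle+\text{const}.$$

On $E_J$ the inner product vanishes. The left side has infimum zero there, because $\pi$ is Lipschitz in $w$ and so $\pi^*$ is a limit of predictions from $E_J$. Hence

$$\frac1n\sum_j\mathrm{KL}\big(\pi_j^*\,\|\,\pi_j(w)\big)=F(w)-\inf_{E_J}F\qquad(w\in E_J). \tag{11}$$

Thus the predictions tend to $\pi^*$ along every minimizing sequence in $E_J$. In particular, $J$ determines $\pi^*$.

By Step 1, the curve $\pi(t)$ therefore has at most $2^d$ limit points. The limit set of a bounded continuous curve is connected. So $\pi(t)\to\pi^*$ and $G(t)\to G^*$.

*Step 3: the limit is optimal.* By Step 2, every limit point of $\mu^+(t_i)$ is a coordinate of $G^*$. Also $\mu^\pm(t)-\mu^\pm(t_i)\to0$ uniformly on the unit intervals. By connectedness again, $\mu^+(t)$ and $\mu^-(t)$ converge to a common value $\mu$.

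Suppose that $G_p^*>\mu$ for some $p$. Let $Z=\sum_qe^{k_q^+}$. By (10),

$$\frac d{dt}e^{-k_q^+}=-\frac gZ\,(G_q-\mu^+)\qquad\text{for every }q .$$

The function $e^{-k_p^+}$ is positive, and $G_p-\mu^+$ is eventually bounded below by a positive constant. Hence $\int_0^\infty(g/Z)\,dt<\infty$.

Since $G$ is bounded, every $e^{-k_q^+}$ is then bounded. So every $k_q^+$ is bounded below. These scores sum to zero, so they are also bounded above. Then $Z$ is bounded and $g/Z$ is bounded away from zero, which contradicts integrability.

If $G_p^*<\mu$ for some $p$, the same argument applies to $k^-$. Thus all coordinates of $G^*$ equal $\mu$, and $E_J=E$. Equation (11) gives $F(w(t))\to\inf_EF$. ∎

**Lemma 2 (Separable samples generalize).** *Fix the table, the pretrained weights and a distribution of ICL sequences. Train the adapter on $n$ independent samples, and let $\rho\in(0,1)$.*

1. *Suppose some $w^*\in E$ makes the answer the strict maximizer of $\Phi(X)w^*$ on every sample. Then the loss tends to zero.*
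2. *With probability at least $1-\rho$, every adapter with loss below $(\ln2)/n$ has error at most $\varepsilon(n,\rho)$, as defined in (3).*

*Proof.* For the first claim, scaling up $w^*$ overwhelms the fixed logits of the pretrained heads. Hence $\inf_EF=0$, and Lemma 1 applies.

For the second, a loss below $(\ln2)/n$ gives each sampled answer probability above $1/2$. All samples are then answered correctly.

Correctness on one prompt is a conjunction of fewer than $LK$ strict affine inequalities in $w\in\mathbb R^d$. Any $m$ such inequalities have at most $(m+1)^d$ truth patterns, by the standard Sauer bound for halfspaces. The family of error sets therefore has growth function $\Pi(2n)\le(2nLK+1)^d$.

We use the following bound of Blumer et al. (1989). For a family of events with growth function $\Pi$ and $n\ge8/\varepsilon$ independent samples, the probability that some event of measure greater than $\varepsilon$ contains no sample is at most $2\,\Pi(2n)\,2^{-\varepsilon n/2}$.

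For $\varepsilon=\varepsilon(n,\rho)$ we have $n\varepsilon\ge8$, and this probability is at most $\rho$. ∎
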